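# Gadget Reductions to Quantum Linear Equations and the Limits of Quantum Polymorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For classical constraint satisfaction, gadget reductions, pp-constructions and minion homomorphisms have the same power. We show that their quantum counterparts, in the finite-dimensional oracular framework of Ciardo, Joubert and Mottet, are pairwise different. A q-construction need not induce a homomorphism of quantum polymorphism minions, contrary to a theorem stated in that work. Conversely, a minion homomorphism need not be matched by any finite sequence of q-constructions.

We then determine exactly which classical finite-template CSPs have a gadget reduction to quantum linear equations modulo a prime. They are those of bounded width whose polymorphisms carry a *Haar system*, a family of probability distributions invariant under surjective minors. This condition is decidable and independent of the prime. It holds for Horn-SAT and unique games but fails for 2SAT, so quantum XOR, although undecidable, cannot simulate 2SAT by any gadget. As an application, we classify the gadget reductions between Boolean quantum CSPs.

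## 1 Introduction

The quantum constraint satisfaction problem $\mathrm{CSP}_q(\mathbb A)$ asks whether two provers sharing a finite-dimensional entangled state can convince a verifier, with certainty, that a given instance of $\mathrm{CSP}(\mathbb A)$ is satisfiable. It coincides with the classical problem exactly when $\mathbb A$ has bounded width [Cia26], and it is undecidable already for linear equations modulo 2 [Slo19]. Hardness is usually transferred by *gadget reductions*, which replace each variable and each constraint by a fixed finite structure.

Classically, these reductions are fully understood. One exists from $\mathrm{CSP}(\mathbb B)$ to $\mathrm{CSP}(\mathbb A)$ exactly when $\mathbb A$ pp-constructs $\mathbb B$, and exactly when there is a minion homomorphism $\mathrm{Pol}(\mathbb A)\to\mathrm{Pol}(\mathbb B)$ [BOP18, BBKO21, KOWŽ23]. The resulting order on Boolean structures is described in [BV20].

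Ciardo, Joubert and Mottet [CJM25] proposed quantum versions of both notions: *q-constructions* and the minion $\mathrm{qPol}(\mathbb A)$ of *quantum polymorphisms*. They proved that minion homomorphisms give gadget reductions, and stated that q-constructions give minion homomorphisms. Quantum polymorphisms have since been used for other models of entanglement [CDZ26], for gapped problems [Cul26], and for graphs from association schemes [CHJKM26]. Quantum lifts of classical gadgets are studied in [AKS19, PS25, CM25, Cia25].

It is natural to ask whether the two implications in [CJM25] can be improved to equivalences. We show that neither can, and that the second implication is itself false. The cause is that a gadget may be classically unsatisfiable and still have a quantum solution. Such a gadget can be added to a template without changing its quantum CSP, while changing its quantum polymorphisms substantially.

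Our main result measures the power of these gadgets for linear equations. We prove a lower bound that applies to all gadgets, and show that it is tight for classical CSPs and for Boolean quantum CSPs.

## 2 Overview of results and techniques

All strategies in this paper are perfect, finite-dimensional and oracular. All structures are finite, and the relations of templates are non-empty. We write $\mathrm P\le\mathrm P'$ if the problem $\mathrm P$ has a gadget reduction to $\mathrm P'$ (see Section 3). For a prime $p$, let $\mathrm{Lin}_p$ be the structure on $\mathbb Z_p$ with relations
$$\mathrm{Add}=\{(a,b,a+b)\},\qquad \mathrm{Succ}=\{(a,a+1)\}.$$

### 2.1 Minion homomorphisms versus q-constructions

> **Theorem 1.** For any two distinct primes $p,\ell$, there is a structure $\mathbb A$ with $\mathrm{CSP}_q(\mathbb A)=\mathrm{CSP}_q(\mathrm{Lin}_p)$ such that:
>
> 1. $\mathrm{Lin}_p$ q-constructs $\mathbb A$, but there is no minion homomorphism $\mathrm{qPol}(\mathrm{Lin}_p)\to\mathrm{qPol}(\mathbb A)$;
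> 2. there is a minion homomorphism $\mathrm{qPol}(\mathbb A)\to\mathrm{qPol}(\mathrm{Lin}_\ell)$, but no finite sequence of q-constructions leads from $\mathbb A$ to $\mathrm{Lin}_\ell$.

Part 1 contradicts [CJM25, Theorem 4], so we also give a counterexample that can be checked by hand.

**Example 2.** Let $\mathrm{XOR}$ be the Boolean structure with the two ternary parity relations. Let $\mathbb S$ be the instance on $\mathbb Z_3^2$ with even constraints $((i,i),(i,i+1),(i,i+2))$ and odd constraints $((j,j),(j-1,j),(j-2,j))$. This is the Mermin–Peres square, so $\mathbb S\to_q\mathrm{XOR}$ [Mer90, Per90]. Hence $\mathrm{XOR}$ q-constructs the disjoint union $\mathrm{XOR}\sqcup\mathbb S$.

The polymorphism $x+y+z$ of $\mathrm{XOR}$ is cyclic. A minion homomorphism $\mathrm{qPol}(\mathrm{XOR})\to\mathrm{qPol}(\mathrm{XOR}\sqcup\mathbb S)$ would therefore yield, after restriction and composition, a cyclic $Q:\mathbb S^3\to_q\mathrm{XOR}$. Put $u_t=((i,i+t))_{i\in\mathbb Z_3}$ and $u'_t=((j-t,j))_{j\in\mathbb Z_3}$. In $\mathbb S^3$, the triple $(u_0,u_1,u_2)$ is an even constraint and $(u'_0,u'_1,u'_2)$ is an odd one. But $u'_t$ is a cyclic shift of $u_t$, so both triples receive the same measurements, a contradiction.

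The proof in [CJM25] precomposes a polymorphism with one tensor copy of a quantum homomorphism for each argument. This does not commute with identifying arguments, since different copies may give different outcomes. The undecidability results of that paper do not need this step; see Fact 8 below. The correct statement is Proposition 11: gadget reductions are captured by minor conditions once the template may be replaced by a quantum-equivalent one.

### 2.2 Haar systems

> **Definition 3.** A *Haar system* for $\mathbb B$ is a family of probability distributions $\mu_n$ on $\mathrm{Pol}(\mathbb B)^{(n)}$, $n\ge1$, such that $f\mapsto f_{/\pi}$ sends $\mu_n$ to $\mu_m$ for every surjection $\pi:[n]\to[m]$. A Haar system *up to arity $k$* is such a family for $n\le k$.

Haar systems push forward along minion homomorphisms. Those consisting of point masses are compatible families of totally symmetric polymorphisms.

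> **Theorem 4.** Let $p$ be a prime, let $\mathbb B$ be a template, and let $N$ be the maximum of $|B|$ and the numbers of tuples in its relations. The following are equivalent:
>
> 1. $\mathrm{CSP}(\mathbb B)\le\mathrm{CSP}_q(\mathrm{Lin}_p)$.
> 2. $\mathbb B$ has bounded width and a Haar system.
> 3. $\mathbb B$ has bounded width and a Haar system up to arity $2N^2$.

Bounded width is decidable, and the rest of condition 3 is a finite linear program. Thus condition 1 is decidable. The lower bound also covers many undecidable problems.

> **Theorem 5.** Suppose that $\mathbb B$ has bounded width or a commutativity gadget. If $\mathrm{CSP}_q(\mathbb B)\le\mathrm{CSP}_q(\mathrm{Lin}_p)$ for some prime $p$, then $\mathbb B$ has a Haar system.

**Example 6.** The following templates all have bounded width.

* *Horn-SAT* has a Haar system: take the point masses on $x_1\wedge\dots\wedge x_n$.
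* *Unique games* on $[k]$, with all permutation constraints and all non-empty unary relations, have one. An $n$-ary polymorphism is a choice of one block in each partition of $[n]$ into at most $k$ blocks. Make these choices uniformly and independently. A surjection pulls distinct partitions back to distinct partitions, so it preserves this distribution.
* *2SAT* has none. Its polymorphisms are monotone and self-dual, so $f(1,0,0)\le f(1,1,0)\ge f(0,1,0)\le f(0,1,1)$. Under a Haar system, these four values have the same expectation and are therefore almost surely equal. This contradicts $f(0,1,1)=1-f(1,0,0)$.

In particular, neither 2SAT nor quantum 3SAT has a gadget reduction to any $\mathrm{CSP}_q(\mathrm{Lin}_p)$.

To prove Theorem 5, we replace a quantum solution of the gadget by a finite group $F$ and average over the free actions of powers of $F$ on one finite set. For the converse, we build a gadget whose solution group is perfect. Its quantum polymorphisms have no symmetries among their essential coordinates. We show that a Haar system turns such a symmetry-free solution of a minor condition into a locally consistent classical instance, which bounded width then solves.

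### 2.3 Boolean languages

> **Theorem 7.** Let $\mathbb A,\mathbb B$ be Boolean templates. Then $\mathrm{CSP}_q(\mathbb B)\le\mathrm{CSP}_q(\mathbb A)$ if, and only if, one of the following holds:
>
> 1. $\mathbb A$ pp-constructs $\mathbb B$;
> 2. $\mathbb A$ pp-constructs $\mathrm{XOR}$, and $\mathbb B$ does not pp-construct 2SAT.

Entanglement thus changes the Boolean gadget order in one way: XOR moves above every class except those of 2SAT and 3SAT.

### 2.4 Outlook

We do not know whether the converse of Theorem 5 holds for all templates with a commutativity gadget. Coset constraints over the dihedral group of order 8 are a natural test case. We also leave open whether quantum 3SAT has a gadget reduction to $\mathrm{CSP}_q(\mathbb A)$ for some $\mathbb A$ that does not pp-construct 3SAT.

***Structure of the paper.*** Section 3 fixes notation and Section 4 characterises gadget reductions. Section 5 constructs the perfect solution group. Theorems 1, 5, 4 and 7 are proved in Sections 6, 7, 8 and 9, respectively.

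## 3 Preliminaries

### 3.1 Quantum homomorphisms and minor conditions

A quantum homomorphism $Q:\mathbb X\to_q\mathbb A$ assigns to each $x\in X$ a projective measurement (PVM) $Q_x=(Q_{x,a})_{a\in A}$ on a common non-zero finite-dimensional complex Hilbert space. The PVMs in each constraint must commute, and their joint measurement must be supported on the corresponding relation of $\mathbb A$. Quantum homomorphisms compose by $(U\bullet Q)_{x,c}=\sum_aU_{a,c}\otimes Q_{x,a}$ [ABSZ17]. Structures with quantum homomorphisms in both directions are *quantum-equivalent*, and have the same quantum CSP.

Let $\omega_p=e^{2\pi i/p}$. Setting $U_x=\sum_a\omega_p^aQ_{x,a}$ identifies quantum homomorphisms $\mathbb X\to_q\mathrm{Lin}_p$ with families of unitaries satisfying $U_x^p=\mathrm{id}$ and
$$U_xU_y=U_yU_x=U_z\ \text{ for }(x,y,z)\in\mathrm{Add}^{\mathbb X},\qquad U_y=\omega_pU_x\ \text{ for }(x,y)\in\mathrm{Succ}^{\mathbb X}.\tag{1}$$

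We index minions by non-empty finite sets. For $\mathbb L\to_q\mathbb A$, the minion $\mathrm{qPol}(\mathbb L,\mathbb A)$ consists of the quantum homomorphisms $\mathbb L^I\to_q\mathbb A$, with minors $(Q_{/\pi})_x=Q_{x\circ\pi}$. Thus $\mathrm{qPol}(\mathbb A)=\mathrm{qPol}(\mathbb A,\mathbb A)$. For fixed $U$, the map $Q\mapsto U\bullet Q$ preserves minors.

A *minor condition* $\Sigma$ consists of finitely many symbols $f$, with index sets $I_f$, and finitely many identities $g=f_{/\pi}$. Let $\Sigma[\mathbb L]$ be obtained from the disjoint union of the powers $\mathbb L^{I_f}$ by identifying $(g,x)$ with $(f,x\circ\pi)$ for each identity. Then
$$\mathrm{qPol}(\mathbb L,\mathbb A)\text{ satisfies }\Sigma\iff\Sigma[\mathbb L]\to_q\mathbb A.\tag{2}$$
Here, solutions of unconnected parts of $\Sigma$ are put on a common space by tensoring with identities. The classical analogue of (2) also holds.

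### 3.2 Gadgets and constructions

A *gadget* consists of a structure $\mathbb V$ and, for each input relation symbol $R$, a structure $\mathbb G_R$ with homomorphisms $e_{R,j}:\mathbb V\to\mathbb G_R$ for $j\in[\mathrm{ar}(R)]$. It transforms an instance $\mathbb X$ into an instance $\Lambda\mathbb X$ as follows. Take a copy of $\mathbb V$ for each variable and a copy of $\mathbb G_R$ for each constraint $(x_1,\dots,x_r)\in R^{\mathbb X}$. Then identify each $v$ in the copy for $x_j$ with $e_{R,j}(v)$ in the copy for that constraint.

The gadget is a *reduction* if $\mathbb X$ is a yes-instance of the first problem exactly when $\Lambda\mathbb X$ is a yes-instance of the second. This is the standard notion, and such reductions compose [KOWŽ23].

Following [CJM25], $\mathbb A$ *q-constructs* $\mathbb B$ if $\mathbb B$ is quantum-equivalent to a structure on some $A^d$ whose relations, read as relations on $A$, are q-definable in $\mathbb A$. By [CJM25, Theorem 5], a relation $R$ is q-definable exactly when $\mathrm{qPol}(\mathbb A)\subseteq\mathrm{qPol}((A;R))$.

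### 3.3 Known results

**Fact 8** ([CJM25, Theorems 6 and 11], [CM25]). A structure $\mathbb A$ has a commutativity gadget exactly when all its quantum polymorphisms are non-contextual, that is, consist of mutually commuting PVMs. This holds for every Boolean structure without a majority polymorphism.

A non-contextual polymorphism is the same as a PVM with outcomes in $\mathrm{Pol}(\mathbb A)^{(I)}$, and minors act by coarse-graining. So, for such $\mathbb A$, any minion homomorphism $\mathrm{Pol}(\mathbb A)\to\mathrm{Pol}(\mathbb B)$ induces one from $\mathrm{qPol}(\mathbb A)$ to $\mathrm{qPol}(\mathbb B)$.

**Fact 9** ([Cia26, Corollary 13]; see [AKS19, Cia24, BŽ25] for sufficiency). We have $\mathrm{CSP}_q(\mathbb B)=\mathrm{CSP}(\mathbb B)$ exactly when $\mathbb B$ has bounded width. In that case, by (2), $\mathrm{Pol}(\mathbb B)$ and $\mathrm{qPol}(\mathbb B)$ satisfy the same minor conditions.

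**Fact 10** ([BOP18, BBKO21]). The following are equivalent: $\mathbb A$ pp-constructs $\mathbb B$; there is a minion homomorphism $\mathrm{Pol}(\mathbb A)\to\mathrm{Pol}(\mathbb B)$; every minor condition satisfied in $\mathrm{Pol}(\mathbb A)$ is satisfied in $\mathrm{Pol}(\mathbb B)$. Bounded width is preserved by pp-constructions. A structure and its core, expanded by all singleton unary relations, pp-construct each other.

## 4 Gadget reductions and minor conditions

The next proposition adapts the classical argument of [BBKO21, KOWŽ23]. The reduction in its proof is that of [CJM25, Theorem 3], with powers of $\mathbb L$ in place of powers of $\mathbb A$.

**Proposition 11.** *Let $\mathbb A,\mathbb B$ be templates, and let $N$ be as in Theorem 4. The following are equivalent:*

1. $\mathrm{CSP}_q(\mathbb B)\le\mathrm{CSP}_q(\mathbb A)$.
2. *For some $\mathbb L\to_q\mathbb A$, every minor condition satisfied in $\mathrm{qPol}(\mathbb L,\mathbb A)$ is satisfied in $\mathrm{qPol}(\mathbb B)$.*
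3. *Condition 2 holds for minor conditions with arities at most $N$.*
4. *For some $\mathbb A'$ quantum-equivalent to $\mathbb A$, every minor condition satisfied in $\mathrm{qPol}(\mathbb A')$ is satisfied in $\mathrm{qPol}(\mathbb B)$.*

*Moreover, if $\mathrm{CSP}(\mathbb B)\le\mathrm{CSP}_q(\mathbb A)$, then $\mathbb B$ has bounded width.*

*Proof.* $(1\Rightarrow2)$ Put $\mathbb L=\Lambda\mathbb B$, so that $\mathbb L\to_q\mathbb A$. For $b\in B$ and $t\in R^{\mathbb B}$, let $\iota_b:\mathbb V\to\mathbb L$ and $\iota_t:\mathbb G_R\to\mathbb L$ be the maps onto the corresponding copies.

We define a homomorphism $\Lambda(\Sigma[\mathbb B])\to\Sigma[\mathbb L]$. On the copy of $\mathbb V$ at $(f,(b_i)_i)$, use $v\mapsto(f,(\iota_{b_i}v)_i)$. This respects the identifications defining $\Sigma[\mathbb B]$. Each constraint of $\Sigma[\mathbb B]$ comes from some $f$ and some tuples $t_i\in R^{\mathbb B}$, $i\in I_f$. On its copy of $\mathbb G_R$, use $w\mapsto(f,(\iota_{t_i}w)_i)$. These maps agree on glued elements, because $\iota_te_{R,j}=\iota_{t(j)}$.

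If $\Sigma[\mathbb L]\to_q\mathbb A$, then $\Lambda(\Sigma[\mathbb B])\to_q\mathbb A$, and so $\Sigma[\mathbb B]\to_q\mathbb B$. Now apply (2).

$(2\Rightarrow3)$ This is immediate.

$(3\Rightarrow1)$ Let $\pi_j:R^{\mathbb B}\to B$ be the $j$-th projection. Take $\mathbb V=\mathbb L^B$, $\mathbb G_R=\mathbb L^{R^{\mathbb B}}$ and $e_{R,j}(v)=v\circ\pi_j$. Then $\Lambda\mathbb X=\Sigma_{\mathbb X}[\mathbb L]$. Here $\Sigma_{\mathbb X}$ has a symbol $f_x$ indexed by $B$ for each variable $x$, a symbol $f_c$ indexed by $R^{\mathbb B}$ for each constraint $c=(x_1,\dots,x_r)\in R^{\mathbb X}$, and the identities $f_{x_j}=(f_c)_{/\pi_j}$.

Suppose that $\mathbb X\to_q\mathbb B$. A PVM $(P_i)_{i\in I}$ defines a quantum homomorphism $\mathbb L^I\to_q\mathbb L$ with projectors $\sum_{i:v_i=a}P_i$, and coarse-graining corresponds to taking minors. Apply this to the PVMs of the variables and the joint PVMs of the constraints. We obtain $\Sigma_{\mathbb X}[\mathbb L]\to_q\mathbb L\to_q\mathbb A$.

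Conversely, if $\Lambda\mathbb X\to_q\mathbb A$, then $\Sigma_{\mathbb X}$ has a solution $(Q^f)$ in $\mathrm{qPol}(\mathbb B)$, which we may take on a common space. Assign to $x$ the PVM $Q^{f_x}_{\mathrm{id}_B}$. The variables of $c$ receive $Q^{f_c}_{\pi_1},\dots,Q^{f_c}_{\pi_r}$, and $(\pi_1,\dots,\pi_r)$ is an $R$-constraint of $\mathbb B^{R^{\mathbb B}}$. Hence $\mathbb X\to_q\mathbb B$.

$(2\Leftrightarrow4)$ Given $\mathbb L$, take $\mathbb A'=\mathbb A\sqcup\mathbb L$. Restriction and composition with $\mathbb A'\to_q\mathbb A$ give a minion homomorphism
$$\mathrm{qPol}(\mathbb A\sqcup\mathbb L)\to\mathrm{qPol}(\mathbb L,\mathbb A).\tag{3}$$
Given $\mathbb A'$, take $\mathbb L=\mathbb A'$ and compose with $\mathbb A\to_q\mathbb A'$.

Finally, suppose that $\mathrm{CSP}(\mathbb B)\le\mathrm{CSP}_q(\mathbb A)$. The proof of $1\Rightarrow2$ now transfers minor conditions to $\mathrm{Pol}(\mathbb B)$. If $\mathbb X\to_q\mathbb B$, then $\Sigma_{\mathbb X}$ is satisfied in $\mathrm{qPol}(\mathbb L,\mathbb A)$, hence in $\mathrm{Pol}(\mathbb B)$, and so $\mathbb X\to\mathbb B$. By Fact 9, $\mathbb B$ has bounded width. ∎

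## 5 A perfect solution group

We use a linear system formed from the commuting torsion elements of a finite group. Systems of this kind appear in [COS24, DRS23], and [DRS23] obtains perfect solution groups modulo 2. Unsatisfiable systems modulo odd primes with finite-dimensional quantum solutions are given in [Cia26, DDZ26, Fre26]. The argument below is a finite-field relative of the group-valued Gleason theorem of [HJS05] used in [Cia26].

Fix distinct primes $p,\ell$, and a finite field $\mathbb F$ of characteristic $\ell$ containing an element $\eta$ of order $p$. Put $d=2p$. Let $\mathbb L_{p,\ell}$ have domain $L=\{g\in\mathrm{SL}_d(\mathbb F):g^p=1\}$ and relations
$$\mathrm{Add}=\{(g,h,gh):gh=hg\},\qquad\mathrm{Succ}=\{(g,\eta g)\}.$$
Restrict the complex regular representation of $\mathrm{SL}_d(\mathbb F)$ to the $\omega_p$-eigenspace of the central element $\eta\cdot1$. This gives a solution of (1), so $\mathbb L_{p,\ell}\to_q\mathrm{Lin}_p$.

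Let $\Gamma$ be the group with generators $[g]$, $g\in L$, and relations $[g][h]=[gh]$ whenever $gh=hg$.

**Lemma 12.** *The group $\Gamma$ is perfect, and it is generated by elements $t$ with $t^\ell=1$.*

*Proof.* Let $\Gamma_0$ be the subgroup generated by these elements. It is normal. It suffices to prove $\Gamma_0=\Gamma$: since $[g]^p=1$, the abelianisation then has exponent dividing both $p$ and $\ell$.

For rank-one idempotent matrices $e,f$, write $e\perp f$ if $ef=fe=0$. In that case put
$$s(e,f)=1+(\eta-1)e+(\eta^{-1}-1)f\in L.$$
Every $g\in L$ diagonalises as $\sum_{i=1}^d\eta^{a_i}e_i$ with $\sum_ia_i\equiv0\pmod p$. It is then the commuting product $\prod_{i<d}s(e_i,e_d)^{a_i}$. So the elements $[s(e,f)]$ generate $\Gamma$.

Fix $f$ and let $W=\ker f$, of dimension at least 3. The rank-one idempotents $e\perp f$ are the tensors $v\otimes\lambda\in W\otimes W^*$ with $\lambda(v)=1$. Write $x(v,\lambda)=x(e)=[s(e,f)]$. If $e_1\perp e_2$, then $x(e_1)x(e_2)$ depends only on $e_1+e_2$.

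Let $\lambda(v)=1$ and $\alpha(v)=0$, where $\alpha\in W^*$. Choose $0\ne w\in\ker\lambda\cap\ker\alpha$, and $\nu\in W^*$ with $\nu(v)=0$ and $\nu(w)=1$. For all $a,b\in\mathbb F$,
$$v\otimes(\lambda+a\alpha)+w\otimes(\nu+b\alpha)=v\otimes(\lambda+\nu+(a+b)\alpha)+(w-v)\otimes(\nu+b\alpha),$$
and each side is a sum of two orthogonal rank-one idempotents. Applying $x$ to the four terms gives an identity
$$F_1(a)F_2(b)=F_3(a+b)F_4(b),\qquad\text{where }F_1(a)=x(v,\lambda+a\alpha).$$
Put $h(b)=F_2(b)F_4(b)^{-1}$. Then $F_1(a)h(1)=F_3(a+1)=F_1(a+1)h(0)$. Hence $F_1(a+1)=F_1(a)t$ for all $a$, with $t=h(1)h(0)^{-1}$. Iterating $\ell$ times gives $t^\ell=1$. Thus $x(v,\lambda+\alpha)\equiv x(v,\lambda)$ modulo $\Gamma_0$.

So the class of $x(v,\lambda)$ does not change when $\lambda$ varies. By the transposed argument, it does not change when $v$ varies. Any two linearly independent vectors are both sent to 1 by some functional. Therefore the class of $[s(e,f)]$ in $\Gamma/\Gamma_0$ depends only on $f$; call it $c(f)$.

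For pairwise orthogonal $e,f,f'$, we have the commuting product $s(e,f)s(f,f')=s(e,f')$. It gives $c(f)c(f')=c(f')$, so $c(f)=1$. Hence $\Gamma_0=\Gamma$. ∎

Let $\mathscr R$ be the following minion. Its $I$-ary elements are the families $\rho=(\rho_i)_{i\in I}$ of unitary representations of $\Gamma$ on a common finite-dimensional space such that the images of $\rho_i$ and $\rho_j$ commute for $i\neq j$. Write $\rho_J=\prod_{i\in J}\rho_i$ for $J\subseteq I$. Minors are given by $(\rho_{/\pi})_k=\rho_{\pi^{-1}(k)}$.

**Lemma 13.** *There is a minion homomorphism $\mathrm{qPol}(\mathbb L_{p,\ell},\mathrm{Lin}_p)\to\mathscr R$ such that $\rho_I$ is non-trivial for every $I$-ary $\rho$ in its image.*

*Proof.* Write a polymorphism as unitaries $U_{\mathbf g}$, $\mathbf g\in L^I$. Let $g^{(i)}$ be the tuple with $g$ in position $i$ and 1 elsewhere. By (1), the assignments $\rho_i([g])=U_{g^{(i)}}$ define representations with commuting images, and $U_{\mathbf g}=\prod_i\rho_i([g_i])$. This formula shows that minors are preserved. The $\mathrm{Succ}$-constraint at the identity tuple gives $\rho_I([\eta\cdot1])=\omega_p\,\mathrm{id}$. ∎

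## 6 Separating minion homomorphisms from q-constructions

Cyclic identities do not survive q-constructions, but a weaker property does. Let $\sigma$ be the cyclic shift of $\ell$-tuples. Call $\mathbb A$ *$\ell$-twisted* if there are $Q:\mathbb A^\ell\to_q\mathbb A$ and a unitary $T$ such that
$$\operatorname{tr}T\ne0\qquad\text{and}\qquad TQ_{x,a}T^*=Q_{\sigma x,a}\ \text{ for all }x,a.$$

**Lemma 14.** *If $\mathbb A$ is $\ell$-twisted and q-constructs $\mathbb B$, then $\mathbb B$ is $\ell$-twisted.*

*Proof.* Let $(Q,T)$ be a witness for $\mathbb A$, and let $\mathbb D$ be the structure on $A^m$ used in the q-construction. For $x\in D^\ell$, let $x^1,\dots,x^m\in A^\ell$ be its coordinate tuples.

If $x$ occurs in a constraint of $\mathbb D^\ell$, then $Q_{x^1},\dots,Q_{x^m}$ commute, because $Q$ preserves q-definable relations. Let $Q'_x$ be their joint PVM. For all other $x$, let $Q'_x$ be deterministic with one fixed outcome. Preservation of the same relations shows that $Q':\mathbb D^\ell\to_q\mathbb D$. The two cases are $\sigma$-invariant, so $(Q',T)$ is a witness for $\mathbb D$.

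Now take $W:\mathbb B\to_q\mathbb D$, on a space $H$, and $U:\mathbb D\to_q\mathbb B$. The projectors $W'_{y,x}=\bigotimes_iW_{y_i,x_i}$ define $W':\mathbb B^\ell\to_q\mathbb D^\ell$. The cyclic shift $S$ of $H^{\otimes\ell}$ satisfies $SW'_{y,x}S^*=W'_{\sigma y,\sigma x}$ and $\operatorname{tr}S=\dim H$. Hence $U\bullet Q'\bullet W'$ and $\mathrm{id}\otimes T\otimes S$ form a witness for $\mathbb B$. ∎

*Proof of Theorem 1.* Let $\mathbb A=\mathrm{Lin}_p\sqcup\mathbb L_{p,\ell}$. It is quantum-equivalent to $\mathrm{Lin}_p$, so $\mathrm{Lin}_p$ q-constructs it and the two quantum CSPs coincide.

We first build the minion homomorphism in part 2. By Lemma 12, for every non-trivial finite-dimensional unitary representation $\tau$ of $\Gamma$, there is $t$ with $t^\ell=1$ and $\tau(t)\neq\mathrm{id}$. Replacing $t$ by a power, we may assume that $\omega_\ell$ is an eigenvalue of $\tau(t)$. Fix such a $t$ for each $\tau$, and let $K$ be the eigenspace.

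Map an element of $\mathrm{qPol}(\mathbb A)^{(I)}$ to $\rho\in\mathscr R$ using (3) and Lemma 13. Take $t$ and $K$ for $\tau=\rho_I$, and put
$$V_a=\prod_{i\in I}\rho_i(t)^{a_i}\Big|_K\qquad(a\in\mathbb Z_\ell^I).$$
Each $\rho_i(t)$ commutes with $\rho_I(t)$ and so preserves $K$. We have $V_aV_b=V_{a+b}$ and $V_{a+\mathbf 1}=\omega_\ell V_a$, so $V\in\mathrm{qPol}(\mathrm{Lin}_\ell)$. Taking a minor does not change $\tau$, $t$ or $K$. Thus $\rho\mapsto V$ preserves minors.

The classical polymorphism $\ell^{-1}(x_1+\dots+x_\ell)$ makes $\mathrm{Lin}_p$ $\ell$-twisted, with $T=\mathrm{id}$. On the other hand, $\mathrm{Lin}_\ell$ is not $\ell$-twisted. Indeed, the tuple $x=(0,1,\dots,\ell-1)$ satisfies $\sigma x=x+\mathbf 1$. A witness would give $TU_xT^*=\omega_\ell U_x$, hence $U_x^*TU_x=\omega_\ell T$ and $\operatorname{tr}T=0$.

By Lemma 14, every structure reached from $\mathbb A$ by q-constructions is $\ell$-twisted. This completes part 2. Finally, a minion homomorphism $\mathrm{qPol}(\mathrm{Lin}_p)\to\mathrm{qPol}(\mathbb A)$, followed by the one above, would give a cyclic $\ell$-ary element of $\mathrm{qPol}(\mathrm{Lin}_\ell)$. This would be a witness with $T=\mathrm{id}$, which is impossible. ∎

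In particular, Proposition 11 gives $\mathrm{CSP}_q(\mathrm{Lin}_\ell)\le\mathrm{CSP}_q(\mathrm{Lin}_p)$, although neither a minion homomorphism nor a sequence of q-constructions leads from $\mathrm{Lin}_p$ to $\mathrm{Lin}_\ell$.

## 7 Haar systems are necessary

We use Malcev's theorem that finitely generated linear groups are residually finite [Mal40]. We also use the conjugacy of free actions of a finite group on a given finite set, the device behind Hall's universal group [Hal59].

*Proof of Theorem 5.* Take $\mathbb L\to_q\mathrm{Lin}_p$ as in condition 2 of Proposition 11, with unitaries $(U_v)_{v\in L}$. The group generated by these and $\omega_p\,\mathrm{id}$ has a finite quotient $F$ in which $\omega_p\,\mathrm{id}$ survives. Let $g_v$ and $z$ be the images of $U_v$ and $\omega_p\,\mathrm{id}$. Then $z$ is central of order $p$, and the $g_v$ satisfy (1) with $z$ in place of $\omega_p$.

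Fix $k\ge1$, and let $F$ act on the set $Z=F^k$ by diagonal left multiplication. For $n\le k$, let $\Omega_n$ be the set of free actions $\theta:F^n\to\mathrm{Sym}(Z)$ that restrict to this action on the diagonal copy of $F$.

For a surjection $\pi:[n]\to[m]$, put $\theta_{/\pi}(g)=\theta(g\circ\pi)$. The homomorphism $g\mapsto g\circ\pi$ from $F^m$ to $F^n$ is injective and respects the diagonals, so $\theta_{/\pi}\in\Omega_m$. The regular action lies in $\Omega_k$, so all $\Omega_n$ are non-empty.

Let $C$ be the centraliser of $F$ in $\mathrm{Sym}(Z)$. Any two elements of $\Omega_n$ are conjugate in $\mathrm{Sym}(Z)$, being free actions of the same group. A conjugating permutation lies in $C$, because the two actions agree on the diagonal. So $C$ acts transitively on each $\Omega_n$, and the maps $\theta\mapsto\theta_{/\pi}$ are $C$-equivariant. Consequently, **these maps send uniform distributions to uniform distributions.**

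Let $\Sigma$ have a symbol for each $\theta\in\bigcup_{n\le k}\Omega_n$, and an identity for each of these surjective minors. Let $H\ne0$ be the $\omega_p$-eigenspace of $z$ in the permutation representation on $\mathbb C^Z$. It is invariant under $\theta(F^n)$, since $(z,\dots,z)$ is central. The unitaries
$$U^\theta_{(v_1,\dots,v_n)}=\theta(g_{v_1},\dots,g_{v_n})\big|_H$$
satisfy (1) for $\mathbb L^n$, and together they solve $\Sigma$ in $\mathrm{qPol}(\mathbb L,\mathrm{Lin}_p)$.

Hence $\Sigma$ has a solution $(Q^\theta)$ in $\mathrm{qPol}(\mathbb B)$. By Fact 8 or Fact 9, we may take each $Q^\theta$ non-contextual, and view it as a PVM with outcomes in $\mathrm{Pol}(\mathbb B)^{(n)}$. The normalised traces of its projectors form a distribution $\nu_\theta$, and the minor map for $\pi$ sends $\nu_\theta$ to $\nu_{\theta_{/\pi}}$. Therefore
$$\mu_n=\frac1{|\Omega_n|}\sum_{\theta\in\Omega_n}\nu_\theta$$
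is a Haar system up to arity $k$. Each $\mathrm{Pol}(\mathbb B)^{(n)}$ is finite, so compactness yields a full Haar system as $k\to\infty$. ∎

## 8 Haar systems are sufficient under bounded width

### 8.1 Separated minor conditions

Call a minor condition *separated* if all maps in its identities are surjective, and it has a solution $(M_f)$ in some minion such that
$$(M_f)_{/\alpha}\ne(M_f)_{/\beta}\quad\text{for all symbols }f\text{ and all distinct maps }\alpha,\beta:I_f\to K.\tag{4}$$

**Lemma 15.** *If $\mathrm{qPol}(\mathbb L_{p,\ell},\mathrm{Lin}_p)$ satisfies $\Sigma$, then there is a separated condition $\Sigma'$, with no larger arities, such that every minion satisfying $\Sigma'$ satisfies $\Sigma$.*

*Proof.* Lemma 13 gives a solution $(\rho^f)$ of $\Sigma$ in $\mathscr R$ for which every set $S_f=\{i:\rho^f_i\text{ is non-trivial}\}$ is non-empty.

We claim that $\rho^f_J\ne\rho^f_{J'}$ for distinct $J,J'\subseteq S_f$. Suppose otherwise, and say $i\in J\setminus J'$. Then the image of $\rho^f_i$ lies in the group generated by the other images, with which it commutes. So it is abelian, and hence trivial by Lemma 12. This contradicts $i\in S_f$.

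Taking $J'=\emptyset$ shows that $\pi(S_f)=S_g$ for each identity $g=f_{/\pi}$. Let $\Sigma'$ be obtained by restricting all index sets and maps to the sets $S_f$. The families $(\rho^f_i)_{i\in S_f}$ solve $\Sigma'$, and they satisfy (4) by the claim. Any solution of $\Sigma'$ gives one of $\Sigma$ by taking minors along the inclusions $S_f\to I_f$. ∎

The main step is the following purely classical statement.

**Proposition 16.** *If $\mathbb B$ has bounded width and a Haar system up to arity $2N^2$, then $\mathrm{Pol}(\mathbb B)$ satisfies every separated minor condition with arities at most $N$.*

By Fact 10, we may assume that $\mathbb B$ has all singleton unary relations. Haar systems are invariant under bijections, so we may index them by finite sets.

Let $X_I$ be the support of $\mu_I$. A surjection $\pi:I\to K$ maps $X_I$ onto $X_K$. For $E\subseteq X_K$, put
$$\pi^*E=\{a\in X_I:a_{/\pi}\in E\}.$$
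The map $\pi^*$ is injective on subsets and preserves measure, and $(\pi\tau)^*=\tau^*\pi^*$. All index sets used below have size at most $2N^2$.

### 8.2 The partition associated with a set of polymorphisms

For $i\in I$, let $\varepsilon_i:I\sqcup\{*\}\to I$ fix $I$ and send $*$ to $i$. For $E\subseteq X_I$, define an equivalence relation on $I$ by
$$i\sim_Ej\iff\varepsilon_i^*E=\varepsilon_j^*E.$$

**Lemma 17.** *Let $|I|\le N$ and $E\subseteq X_I$.*

1. *If $\pi:J\to I$ is surjective and $|J|\le N$, then $j\sim_{\pi^*E}j'$ if, and only if, $\pi(j)\sim_E\pi(j')$.*
2. *If $\alpha,\beta:P\to I$ are surjective, $|P|\le N^2$, and $\alpha(x)\sim_E\beta(x)$ for all $x\in P$, then $\alpha^*E=\beta^*E$.*

*Proof.* For part 1, extend $\pi$ to $\pi_+:J\sqcup\{*\}\to I\sqcup\{*\}$ by fixing $*$. Then $\pi\varepsilon_j=\varepsilon_{\pi(j)}\pi_+$, so $\varepsilon_j^*\pi^*E=\pi_+^*\varepsilon_{\pi(j)}^*E$. Now use the injectivity of $\pi_+^*$.

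For part 2, first consider two maps to $I$ that agree outside one point $x$, are surjective without $x$, and take values $i\sim_Ej$ at $x$. They factor as $\varepsilon_i\gamma$ and $\varepsilon_j\gamma$, where $\gamma$ is the surjection that sends $x$ to $*$ and agrees with them elsewhere. So they give the same pullback of $E$.

On $P\sqcup P$, pass from $(\alpha,\alpha)$ to $(\alpha,\beta)$, and then to $(\beta,\beta)$, changing one value at a time. At every step, the untouched copy of $P$ maps onto $I$, so the pullback of $E$ does not change. Hence $\nabla^*\alpha^*E=\nabla^*\beta^*E$ for the folding map $\nabla:P\sqcup P\to P$. Since $\nabla^*$ is injective, the result follows. ∎

### 8.3 Local consistency

A *binary instance* has variables $f$ with non-empty finite domains $D_f$, and constraints $R\subseteq D_f\times D_g$, with $f\ne g$, that project onto both domains. A *walk* traverses consecutive constraints, each in either direction. For a walk $w$ starting at $f$ and a set $E\subseteq D_f$, let $E+w$ be the image of $E$ under the composed relation. We also write $+$ for concatenation, and $jw$ for $j$ repetitions of a closed walk $w$.

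**Theorem 18** (Kozik's $pq$-consistency theorem [Koz21]). *Let $\mathbb B$ have bounded width and all singleton unary relations. Consider a binary instance whose domains and constraints are subsets of finite powers of $B$ closed under $\mathrm{Pol}(\mathbb B)$. Suppose that, for every variable $f$ and all closed walks $u,v$ at $f$, there is $j\ge0$ such that*
$$a\in\{a\}+j(u+v)+u\qquad\text{for all }a\in D_f.$$
*Then the instance has a solution.*

The form with domains in powers of $B$ follows by applying the usual form to one large power, whose algebra lies in the same variety.

Fix a separated $\Sigma$ with arities at most $N$, and a solution $(M_f)$ satisfying (4). In an identity $f=f_{/\pi}$, the map $\pi$ must be the identity, so we discard these. Let $\mathcal I$ be the binary instance with domains $X_{I_f}$ and, for each identity $g=f_{/\pi}$, the constraint $\{(a,a_{/\pi}):a\in X_{I_f}\}$.

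As in the robust algorithm of Barto and Kozik [BK16], we track the measure of a set along a walk.

**Lemma 19.** *In $\mathcal I$, we have $\mu(E+w)\ge\mu(E)$ for every walk $w$. If $w$ is closed and equality holds, then $E+w=E$.*

*Proof.* A backward step replaces $E$ by $\pi^*E$, which has the same measure. A forward step replaces $E$ by its image $E'$. Then $E\subseteq\pi^*E'$, and the measures are equal only if $E=\pi^*E'$. This proves the inequality.

Suppose that $w$ visits $f_0,\dots,f_r=f_0$ and that equality holds. Write $I_t=I_{f_t}$, and let $E_t$ be the set reached after $t$ steps. Each step has a surjection $\pi:I_s\to I_t$, with $|s-t|=1$, such that
$$E_s=\pi^*E_t\qquad\text{and}\qquad M_{f_t}=(M_{f_s})_{/\pi}.$$
By Lemma 17(1), $\pi$ induces a bijection from $I_s/{\sim_{E_s}}$ to $I_t/{\sim_{E_t}}$.

Put $K=I_0/{\sim_{E_0}}$. Transporting the quotient map along the walk gives surjections $\kappa_t:I_t\to K$ with kernel $\sim_{E_t}$, such that $\kappa_s=\kappa_t\pi$ at each step. Thus $(M_{f_t})_{/\kappa_t}$ does not depend on $t$. Since $f_r=f_0$, condition (4) forces $\kappa_r=\kappa_0$.

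Let $P=K\times[N]$. Call a surjection $\gamma:P\to I_t$ *admissible at $t$* if $\kappa_t\gamma$ is the first projection. Such maps exist because $|I_t|\le N$. By Lemma 17(2), the set $\widehat E_t=\gamma^*E_t$ does not depend on the admissible $\gamma$.

If $\gamma$ is admissible at $s$, then $\pi\gamma$ is admissible at $t$, and $\gamma^*E_s=(\pi\gamma)^*E_t$. Hence $\widehat E_0=\dots=\widehat E_r$. As $\kappa_r=\kappa_0$, a single $\gamma$ is admissible at both $0$ and $r$. So $\gamma^*E_0=\gamma^*E_r$, and therefore $E_0=E_r$. ∎

*Proof of Proposition 16.* Let $u,v$ be closed walks at $f$ in $\mathcal I$, and let $R$ be the relation of $u+v$. Choose $j\ge1$ such that $R^j$ is idempotent under composition.

Each step of a walk is the support of a Markov kernel that respects the Haar system. Forward, take the minor. Backward, sample a preimage from the conditional distribution. So $R$ is the support of a finite Markov chain whose stationary distribution $\mu_{I_f}$ has full support. Every state is therefore recurrent. If $a$ returns to itself in $m$ steps, then $(a,a)\in R^{jm}=R^j$.

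For $a\in X_{I_f}$, put $E=\{a\}+j(u+v)$. Then $a\in E$ and $E+j(u+v)=E$. Measure never decreases along a walk, so $\mu(E+u)=\mu(E)$. Lemma 19 gives $E+u=E$. Thus
$$a\in\{a\}+j(u+v)+u\qquad\text{for all }a\in X_{I_f}.\tag{5}$$

Now enlarge each $X_{I_f}$ to its closure $D_f\subseteq\mathrm{Pol}(\mathbb B)^{(I_f)}\subseteq B^{B^{I_f}}$ under $\mathrm{Pol}(\mathbb B)$. Minor maps commute with these operations, so each identity maps $D_f$ onto $D_g$. Their graphs form a binary instance closed under $\mathrm{Pol}(\mathbb B)$.

In this instance, the relation of the walk $j(u+v)+u$ is also closed under $\mathrm{Pol}(\mathbb B)$. By (5), it contains $(a,a)$ for each generator $a$ of $D_f$, and hence for each $a\in D_f$. Theorem 18 gives a solution, which is a solution of $\Sigma$ in $\mathrm{Pol}(\mathbb B)$. ∎

*Proof of Theorem 4.* $(1\Rightarrow2)$ By Proposition 11, $\mathbb B$ has bounded width. So $\mathrm{CSP}(\mathbb B)=\mathrm{CSP}_q(\mathbb B)$, and Theorem 5 applies.

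$(2\Rightarrow3)$ This is immediate.

$(3\Rightarrow1)$ Choose any prime $\ell\ne p$. By Lemma 15 and Proposition 16, every minor condition with arities at most $N$ that is satisfied in $\mathrm{qPol}(\mathbb L_{p,\ell},\mathrm{Lin}_p)$ is satisfied in $\mathrm{Pol}(\mathbb B)$. Proposition 11 and Fact 9 give the reduction. ∎

## 9 Gadget reductions between Boolean quantum CSPs

The structures $\mathrm{XOR}$ and $\mathrm{Lin}_2$ have the same polymorphisms, generated by $x+y+z$. By Post's classification [Pos41] (see also [BV20]), every Boolean structure is of at least one of the following kinds:

* (a) it has a constant, $\wedge$ or $\vee$ as a polymorphism;
* (b) it has $x+y+z$ as a polymorphism, so $\mathrm{Lin}_2$ pp-constructs it;
* (c) it has the same polymorphisms as 2SAT;
* (d) it pp-constructs every template.

Kinds (a) and (c) have bounded width. A Boolean structure of unbounded width pp-constructs $\mathrm{Lin}_2$. It also has no majority polymorphism, and hence has a commutativity gadget by Fact 8.

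*Proof of Theorem 7.* Suppose that $\mathbb A$ pp-constructs $\mathbb B$. Since $\mathbb A$ has bounded width or a commutativity gadget, Facts 8–10 show that $\mathrm{qPol}(\mathbb B)$ satisfies every minor condition satisfied in $\mathrm{qPol}(\mathbb A)$. By Proposition 11, condition 1 is sufficient.

Under condition 2, $\mathbb B$ is of kind (a) or (b). In kind (a), the constant operations, the conjunctions or the disjunctions of all arities give a Haar system of point masses. So $\mathrm{CSP}_q(\mathbb B)\le\mathrm{CSP}_q(\mathrm{Lin}_2)$ by Theorem 4 and Fact 9. In kind (b), the same follows from the previous paragraph. That paragraph also gives $\mathrm{CSP}_q(\mathrm{Lin}_2)\le\mathrm{CSP}_q(\mathbb A)$, so condition 2 is sufficient.

Conversely, suppose that $\mathrm{CSP}_q(\mathbb B)\le\mathrm{CSP}_q(\mathbb A)$. If $\mathbb A$ is of kind (d), then condition 1 holds.

Suppose next that $\mathbb A$ has bounded width. Then $\mathrm{CSP}_q(\mathbb B)$ is decidable. So $\mathbb B$ has bounded width too, since otherwise the undecidable problem $\mathrm{CSP}_q(\mathrm{XOR})$ [Slo19] would reduce to it. Take $\mathbb L$ as in condition 2 of Proposition 11. By Fact 9 there is a classical homomorphism $\mathbb L\to\mathbb A$, and precomposing with it gives a minion homomorphism $\mathrm{Pol}(\mathbb A)\to\mathrm{qPol}(\mathbb L,\mathbb A)$. Every minor condition satisfied in $\mathrm{Pol}(\mathbb A)$ is therefore satisfied in $\mathrm{qPol}(\mathbb B)$, and hence in $\mathrm{Pol}(\mathbb B)$. By Fact 10, condition 1 holds.

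In the remaining case, $\mathbb A$ is of kind (b) and has unbounded width, so $\mathbb A$ and $\mathrm{Lin}_2$ pp-construct each other. Then $\mathrm{CSP}_q(\mathbb B)\le\mathrm{CSP}_q(\mathrm{Lin}_2)$, and $\mathbb B$ has a Haar system by Theorem 5. Since 2SAT has none, $\mathbb B$ does not pp-construct 2SAT. Hence condition 2 holds. ∎
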